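\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Optimal Noise for the Sketched Gaussian Mechanism\\ with General Sketching Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Sketched Gaussian Mechanism (SGM) of Li, Chen and Banerjee projects a sum of clipped gradients to $b$ dimensions with a secret Gaussian matrix and then adds noise. Their main theorem shows that a noise variance proportional to $1/\sqrt b$ makes the sequence of sketches differentially private. It covers one sketching distribution, has no matching lower bound, and stops improving on the ordinary Gaussian mechanism once the dataset is large.

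We show that multiplying the sketch by one secret log-normal scalar of relative spread $\kappa$ saves a factor of order $1+\kappa\sqrt b$ in variance over the Gaussian mechanism at \emph{every} dataset size. Here $\kappa$ need only be logarithmically small, so the earlier bounds improve by a polynomial factor. The resulting noise level is optimal, up to an absolute constant, among all sketching distributions of the same distortion. We also extend the $1/\sqrt b$ guarantee to sub-Gaussian, sparse and Hadamard sketches, which answers the privacy part of a question of Li et al., and we find the optimal noise order at every column sparsity. Like the original analysis, these guarantees protect the sketches. We prove that they do not extend to a model obtained by de-sketching.
\end{abstract}

\section{Introduction}

Clients in federated learning (FL) often compress their updates with a random linear sketch and perturb them with Gaussian noise for differential privacy (DP). If the sketching matrix is secret, its randomness can do part of the work of the noise. Li, Chen and Banerjee~\cite{LCB} quantified this for Gaussian matrices with $b$ rows. Consider $T$ steps on batches of $m$ out of $n$ records, with $q=m/n$, clipping threshold $\tau$ and noise variance $\sigma_g^2$ per record. Their main theorem states that, for $\epsilon\le c_3q\sqrt T$, their Sketched Gaussian Mechanism (SGM) is $(\epsilon,\delta)$-DP when
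\begin{equation}\label{eq:old}
\sigma_g^2\ \ge\ \frac{c_4\,q\tau^2\sqrt T\,\log(2qT/\delta)}{\sqrt b\,\epsilon}.
\end{equation}

This leaves three questions. First, the ordinary Gaussian mechanism needs a variance of order $q^2\tau^2T\log(1/\delta)/(m\epsilon^2)$, which is already below \eqref{eq:old} once $n\epsilon\gg\sqrt{bT}$. Can sketching still help on large datasets? Second, how little noise can \emph{any} accurate sketch get away with? Third, a Gaussian matrix is expensive to apply, and \cite{LCB} ask whether other sketches have comparable guarantees.

We answer all three. Our main result concerns the \emph{dilated} sketch, a Gaussian matrix multiplied by a secret scalar that fluctuates around $1$ by about $\kappa$. Suppose $\epsilon\le\min\{q\sqrt T,\log(1/\delta)\}$, and that $b$ and $\kappa^{-2}$ are at least $\log(8qT/\delta)$. Then it suffices to take
\begin{equation}\label{eq:new}
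\sigma_g^2\ \ge\ C\tau^2\min\left\{\frac{q\sqrt{T\log(1/\delta)}}{\sqrt b\,\epsilon},\ \frac{1}{1+\kappa\sqrt b}\cdot\frac{q^2T\log(1/\delta)}{m\epsilon^2}\right\}.
\end{equation}
For fixed $q$, the bound \eqref{eq:old} does not depend on $n$, whereas \eqref{eq:new} decays like $1/n$ and keeps the factor $1/\sqrt b$. We prove a matching lower bound for every sketching distribution that preserves squared norms to relative accuracy $\kappa$. It assumes nothing about the entries of the matrix.

For the third question, we show that independent sub-Gaussian rows always do as well as Gaussian rows, up to constants. We then treat sparse and Hadamard sketches, whose rows are dependent, when $qT/\delta$ is polynomial in $b$. A sparse sketch retains the full advantage of a Gaussian one precisely when it has at least of order $n\epsilon\sqrt{b/(T\log(1/\delta))}$ nonzero entries per column.

The scope of these results needs care. Both \eqref{eq:old} and \eqref{eq:new} protect the sketches and whatever is computed from them without the secret matrix. The FL algorithm of~\cite{LCB} uses the matrix again to update the model. We show that releasing this model requires the noise of the ordinary Gaussian mechanism, contrary to the client-level theorem stated there. We give a valid $1/\sqrt b$ guarantee for the aggregation server's view instead.

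After reviewing earlier work in Section~\ref{sec:related}, we state the upper and lower bounds in Section~\ref{sec:dp} and turn to FL in Section~\ref{sec:fl}. The appendices contain the proofs.

\section{Related Work}\label{sec:related}

\textbf{Privacy of Gaussian Sketches.} That a secret Gaussian projection can be private goes back to Blocki et al.~\cite{BBDS}; see also Sheffet~\cite{Sheffet}. Lev et al.~\cite{Lev25} give tight R\'enyi bounds for a noisy Gaussian sketch of a data matrix. The dependence on $\delta$ in the first term of \eqref{eq:new} already appears in their setting, which has no subsampling. Hu et al.~\cite{Hu} study multiplication by a secret Wishart matrix, which is related to de-sketching.

\textbf{Privacy of Structured Sketches.} The fast mechanism of~\cite{Lev26} follows a public fast transform by a secret Gaussian matrix, and the Gaussian factor supplies the privacy. Closest to our sparse results is the work of Das and Dasgupta~\cite{DD}. They show that the hidden sign and bucket of CountSketch amplify privacy, using the same averaged $\cosh$ likelihood ratio as our Lemma~\ref{lem:hide}. In their setting each record has its own column, so the other records can be conditioned on and subtracted. In SGM all records pass through the same columns, and this reduction is unavailable.

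\textbf{Techniques.} Bun and Steinke~\cite{BS} use a log-normal factor to conceal a data-dependent noise scale. Dilation applies this idea to the scale of the sketched signal. Hiding a coordinate among pure-noise coordinates adapts the blanket and clone arguments for shuffling~\cite{BBGN,FMT}. We compare with Gaussian DP~\cite{DRS} through a differential inequality in the style of Bakry and Ledoux~\cite{BL}, and compose with dominating pairs~\cite{ZDW}. Our lower bounds obtain their dependence on $\delta$ from group privacy, as in~\cite{SU}.

\section{Privacy Guarantee of SGM with General Sketches}\label{sec:dp}

Algorithm~\ref{alg} is the algorithm of~\cite{LCB} with an arbitrary sketching distribution. A \emph{Gaussian sketch} has independent centered normal entries of variance $1/b$.

\begin{algorithm}[ht]
\caption{SGM with a random sketch $R\in\R^{b\times d}$}\label{alg}
\begin{algorithmic}
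\FOR{$t=0,\dots,T-1$}
\STATE \textbf{Sample:} draw a uniform $m$-subset of the $n$ records.
\STATE \textbf{Clip and sum:} let $\gamma_t$ be the sum of their gradients at $\theta_t$, each clipped to norm at most $\tau$.
\STATE \textbf{Release:} $Y_t=R_t\gamma_t+\xi_t$, with a fresh secret copy $R_t$ of $R$ and $\xi_t\sim\cN(0,m\sigma_g^2I_b)$.
\STATE \textbf{Update:} $\theta_{t+1}=\texttt{OPT}(\theta_t,Y_t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Write $H_\lambda(P\|Q)=\sup_E\{P(E)-\lambda Q(E)\}$. We call Algorithm~\ref{alg} $(\epsilon,\delta)$-DP if, for every loss and every \texttt{OPT}, the laws $P,Q$ of $(Y_0,\dots,Y_{T-1})$ on datasets differing in one record satisfy $H_{e^\epsilon}(P\|Q)\le\delta$. Throughout, $\delta\le1/2$, $qT\ge1$, and
\[
L=\log\frac1\delta,\qquad L_\epsilon=L+\epsilon,\qquad \Lambda=\log\frac{8qT}{\delta},\qquad \mu_*=\frac{\epsilon}{q\sqrt{TL_\epsilon}}.
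\]
The letters $c,C$ denote positive constants, absolute unless stated otherwise. We write $\phi,\Phi$ for the standard normal density and distribution function, and $\|\cdot\|$ for the Euclidean norm.

We express our bounds through the privacy parameter $\mu$ that the ordinary Gaussian mechanism could afford in each step. Let $\ell(x)=1-q+qe^{\mu x-\mu^2/2}$. Define laws $P_\mu,Q_\mu$ on two copies of $(\mu/2,\infty)$ and one extra point. Their densities are $(\ell\phi,\phi)$ on the first copy and $(\phi,\ell\phi)$ on the second, and both put the remaining mass $(1-q)(1-2\Phi(-\mu/2))$ on the extra point. This pair represents subsampled $\mu$-Gaussian DP~\cite{DRS}. By direct substitution, for $\lambda\ge1$ and $\lambda'=1+q(\lambda-1)$,
\begin{equation}\label{eq:pair}
H_{\lambda'}(P_\mu\|Q_\mu)=H_{\lambda'}(Q_\mu\|P_\mu)=qH_\lambda\big(\cN(\mu,1)\|\cN(0,1)\big).
\end{equation}

\begin{definition}[Admissible Parameter]
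A number $\mu\in(0,\sqrt\Lambda]$ is \emph{admissible} if $H_{e^\epsilon}(P_\mu^{\otimes T}\|Q_\mu^{\otimes T})\le\delta/2$.
\end{definition}

\begin{lemma}\label{lem:cal}
If $\epsilon\le q\sqrt T$, then $c\mu_*$ is admissible for an absolute constant $c>0$.
\end{lemma}

Our upper bounds hold for every admissible $\mu$, so they also apply when $\epsilon>q\sqrt T$.

\subsection{Warm Up: Independent Sub-Gaussian Rows}

\begin{theorem}\label{thm:rows}
Suppose the rows $R^{(j)}$ of $R$ are independent and $\E e^{\ip{R^{(j)}}{u}}\le e^{K^2\|u\|^2/(2b)}$ for all $u$. Let $\mu$ be admissible and $\omega=1+\sqrt{\Lambda/b}$. There is $C_K$, depending only on $K$, such that Algorithm~\ref{alg} is $(\epsilon,\delta)$-DP whenever
\[
\sigma_g^2\ge C_K\tau^2\min\left\{\frac{\omega}{\mu\sqrt b},\ \frac{\omega^2}{m\mu^2}\right\}.
\]
\end{theorem}

\begin{remark}
Take $\mu=c\mu_*$ and $\epsilon\le\min\{q\sqrt T,L\}$. The first term is at most a constant times \eqref{eq:old} for all $b$ and $\delta$. When $b\ge\Lambda$ it is smaller by a factor of order $\Lambda/\sqrt L$. Gaussian and Rademacher sketches both have $K=1$.
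\end{remark}

\subsection{Main Result: The Dilated Sketch and Its Optimality}

\begin{definition}[Dilated Sketch]
The $\kappa$-dilated sketch is $R=\rho G$, where $G$ is a Gaussian sketch, $\rho=e^{\kappa W-\kappa^2}$, and $W\sim\cN(0,1)$ is independent of $G$.
\end{definition}

Since $\E\rho^2=1$ and $\E\rho^4=e^{4\kappa^2}$, we still have $\E R^\top R=I_d$, and the second moment of $R^\top R\gamma$ grows only by the factor $e^{4\kappa^2}$.

\begin{theorem}\label{thm:main}
Let $b\ge\Lambda$, $0\le\kappa\le\Lambda^{-1/2}$, and let $\mu$ be admissible. Algorithm~\ref{alg} with the $\kappa$-dilated sketch is $(\epsilon,\delta)$-DP whenever
\[
\sigma_g^2\ge C\tau^2\min\left\{\frac{1}{\mu\sqrt b},\ \frac{1}{m\mu^2(1+\kappa\sqrt b)}\right\}.
\]
\end{theorem}

\begin{remark}
Lemma~\ref{lem:cal} turns this into \eqref{eq:new}. Besides \eqref{eq:old}, Li et al.\ prove a moments-accountant bound, which is at least of order $\tau^2/(m\mu_*^2)$ for $\epsilon\le L$. Theorem~\ref{thm:main} improves on the better of their two bounds by a factor of order at least $\kappa\min\{n\epsilon/\sqrt{TL},\sqrt b\}$. For large $n$ and $\kappa=\Lambda^{-1/2}$, this factor is $\sqrt{b/\Lambda}$.
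\end{remark}

A lower bound must ask for some accuracy, since the zero matrix is perfectly private.

\begin{definition}[Distortion]
A sketch has \emph{distortion at most $\kappa$} if, for all unit $u$ and all $\lambda\ge0$,
\[
\E\|Ru\|^2=1\qquad\text{and}\qquad\E e^{\lambda(1-\|Ru\|^2)}\le e^{\lambda^2\kappa^2/2}.
\]
\end{definition}

\begin{assumption}[Range of the Lower Bounds]\label{as}
$\delta\le10^{-5}$, $\sqrt\delta\le\epsilon\le q\sqrt T$, and $n\ge L/\epsilon$.
\end{assumption}

\begin{theorem}\label{thm:lower}
There is $c>0$ such that the following holds under Assumption~\ref{as}. If $R$ is any sketch of distortion at most $\kappa\le c/\sqrt L$ and Algorithm~\ref{alg} is $(\epsilon,\delta)$-DP, then
\[
\sigma_g^2\ge c\tau^2\min\left\{\frac{1}{\mu_*\sqrt b},\ \frac{1}{m\mu_*^2(1+\kappa\sqrt b)}\right\}.
\]
\end{theorem}

\begin{remark}
The $\kappa$-dilated sketch has distortion at most $C(\kappa+b^{-1/2})$ (Lemma~\ref{lem:dist}). So for $C/\sqrt b\le\kappa\le c/\sqrt\Lambda$, Theorems~\ref{thm:main} and~\ref{thm:lower} determine the least noise over all sketches of distortion at most $\kappa$, up to an absolute constant. They also show that Theorem~\ref{thm:rows} is tight for Gaussian sketches when $b\ge C\Lambda$. No better analysis of the original mechanism could give \eqref{eq:new}.
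\end{remark}

We outline the upper-bound argument; the details are in Appendix~\ref{app:upper}. Put
\[
v=m\sigma_g^2/\tau^2,\qquad\Upsilon(p)=p\sqrt{\log(e/p)}.
\]
The function $\Upsilon$ is increasing and concave on $[0,1]$. After division by $\sqrt m\,\sigma_g$, a step outputs $Y=Rw+Z$ with $Z\sim\cN(0,I_b)$ and $\|w\|\le m/\sqrt v$. Replacing one record moves $w$ by at most $2/\sqrt v$.

\begin{definition}[Slope]
The sketch has \emph{slope at most $\Gamma$} if, for every measurable $f:\R^b\to[0,1]$, the function $F(w)=\E f(Rw+Z)$ satisfies
\[
|\partial_hF(w)|\le\Gamma\|h\|\,\Upsilon(F(w))
\]
for all directions $h$ and all $w$ with $\|w\|\le m/\sqrt v$ and $F(w)\ge e^{-9\Lambda}$.
\end{definition}

\begin{lemma}\label{lem:red}
There is $c_0>0$ such that Algorithm~\ref{alg} is $(\epsilon,\delta)$-DP whenever $\mu$ is admissible and the sketch has slope at most $c_0\mu\sqrt v$.
\end{lemma}

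For a dilated sketch the law of $Y$ depends only on $a=\|w\|$. The additive noise limits the slope at $w$ to $O(a/\sqrt b)$, which is useful for small $a$. The scalar $\rho$ limits it to $O(1/(\kappa a))$, which is useful for large $a$. The product of these two bounds is free of $a$, so the slope is $O((\kappa\sqrt b)^{-1/2})$ however large the batch is.

\subsection{Extension: Sparse and Structured Sketches}

For an integer $1\le s\le b$, put $r=2\lceil2+\log(b/s)\rceil$ and $\|y\|_{(s)}=\max\{\|y\|,s^{1/2-1/r}\|y\|_r\}$.

\begin{definition}[Spread Sketch]
A random matrix $A\in\R^{b\times d}$ is \emph{$(s,K)$-spread}, for $K\ge1$, if $\E\|Au\|_{(s)}^{k_0}\le K^{k_0}$ for all unit $u$, where $k_0=4+\log b$.
\end{definition}

\begin{theorem}\label{thm:spread}
Let $R=\Pi A$, where $A$ is $(s,K)$-spread and $\Pi$ is an independent uniform signed permutation matrix. Let $\mu$ be admissible and $\Lambda\le\beta\log b$ for some $\beta\ge1$. There is $C_*$, depending only on $K$ and $\beta$, such that Algorithm~\ref{alg} is $(\epsilon,\delta)$-DP whenever
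\begin{equation}\label{eq:sparse}
\sigma_g^2\ge C_*\tau^2\min\left\{\frac{m}{s\log(1+m\mu\sqrt b/s)},\ \frac1{m\mu^2}\right\}.
\end{equation}
This remains true if $A_t$ is published together with $Y_t$.
\end{theorem}

The \emph{$s$-sparse sketch}~\cite{KN} has independent columns, each with independent entries $\pm s^{-1/2}$ on a uniform set of $s$ rows. It is CountSketch~\cite{CCF} for $s=1$ and the Rademacher sketch for $s=b$. It is $(s,C)$-spread by Lemma~\ref{lem:examples}. Its law is invariant under $\Pi$, so Theorem~\ref{thm:spread} applies to the unmodified secret sketch.

\begin{theorem}\label{thm:sparselower}
Under Assumption~\ref{as}, if Algorithm~\ref{alg} with the $s$-sparse sketch is $(\epsilon,\delta)$-DP, then \eqref{eq:sparse} holds with $\mu=\mu_*$ and with an absolute constant $c>0$ in place of $C_*$.
\end{theorem}

\begin{remark}
A Gaussian sketch beats the Gaussian mechanism when $m\mu_*\ll\sqrt b$. In that regime the $s$-sparse sketch needs $\min\{\zeta/\log(1+\zeta),\sqrt b/(m\mu_*)\}$ times as much noise as the Gaussian sketch, up to constants, where $\zeta=m\mu_*\sqrt b/s$. The sparsity threshold is therefore $s\asymp m\mu_*\sqrt b$.
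\end{remark}

\begin{remark}
The subsampled randomized Hadamard transform is $(\lceil b/k_0\rceil,C)$-spread (Lemma~\ref{lem:examples}). Followed by $\Pi$, it attains the noise level $\tau^2/(\mu\sqrt b)$ whenever $m\mu\le\sqrt b/k_0$. A step then takes $O(d\log d)$ time, and only $O(b\log b)$ bits of the sketch need to be secret.
\end{remark}

\section{Application in FL: What Fed-SGM Protects}\label{sec:fl}

In Fed-SGM~\cite{LCB}, records are clients and $\gamma_t$ is the sum of their clipped local updates. The clients know $R_t$, and with gradient descent they set $\theta_{t+1}=\theta_t-(\eta/m)R_t^\top Y_t$. This is not post-processing of $Y_t$, so the guarantees for Algorithm~\ref{alg} do not transfer automatically.

\begin{theorem}\label{thm:fl}
(a) Suppose the server sees only the sums $Y_t$, and neither the secret matrices nor the models. Compute $\Lambda$ and admissibility with $q=1$. Then Theorems~\ref{thm:rows}, \ref{thm:main} and~\ref{thm:spread} hold for the server's view of Fed-SGM, with $\mu/m$ in place of $\mu$ in the noise conditions.

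(b) Let Assumption~\ref{as} hold and let $\theta_0$ and $\eta>0$ be known. Suppose that, for some unit $u$, we have $K^{-1}\le\|R_tu\|\le K$ for all $t$ with probability at least $1-e^{-3L_\epsilon}$. If $\theta_T$ is $(\epsilon,\delta)$-DP for every loss, then $\sigma_g^2\ge c_K\tau^2/(m\mu_*^2)$, where $c_K>0$ depends only on $K$.
\end{theorem}

\begin{remark}
By (a), for $b\ge\Lambda$ and $\epsilon\le\sqrt T$, variance $Cm\tau^2\sqrt{TL_\epsilon}/(\sqrt b\,\epsilon)$ protects the server's view. A Gaussian sketch satisfies the hypothesis of (b) with $K=2$ once $b\ge C(L_\epsilon+\log T)$. The bound in (b) does not depend on $b$, whereas \eqref{eq:old} tends to zero as $b$ grows. Hence \eqref{eq:old} does not make the final model of Fed-SGM private.
\end{remark}

\section{Conclusion}

One secret scalar lets the $1/\sqrt b$ amplification of SGM persist at every dataset size, and no sketch of the same distortion does better by more than a constant. Gaussian entries are not needed for the original guarantee, and the cost of sparsity is given by \eqref{eq:sparse}. We have not optimized constants or studied convergence. Lower bounds for $\epsilon>q\sqrt T$, and sparse sketches with $qT/\delta$ superpolynomial in $b$, are left open.

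\begin{thebibliography}{99}\small
\bibitem{BL} D. Bakry and M. Ledoux. L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. \emph{Invent. Math.}, 1996.
\bibitem{BBG} B. Balle, G. Barthe and M. Gaboardi. Privacy amplification by subsampling: tight analyses via couplings and divergences. \emph{NeurIPS}, 2018.
\bibitem{BBGN} B. Balle, J. Bell, A. Gasc\'on and K. Nissim. The privacy blanket of the shuffle model. \emph{CRYPTO}, 2019.
\bibitem{BBDS} J. Blocki, A. Blum, A. Datta and O. Sheffet. The Johnson--Lindenstrauss transform itself preserves differential privacy. \emph{FOCS}, 2012.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{BS} M. Bun and T. Steinke. Average-case averages: private algorithms for smooth sensitivity and mean estimation. \emph{NeurIPS}, 2019.
\bibitem{CCF} M. Charikar, K. Chen and M. Farach-Colton. Finding frequent items in data streams. \emph{ICALP}, 2002.
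\bibitem{DD} S. Das and A. Dasgupta. Private sparse sketches for linear regression. arXiv:2511.07365.
\bibitem{DRS} J. Dong, A. Roth and W. Su. Gaussian differential privacy. \emph{J. R. Stat. Soc. B}, 2022.
\bibitem{FMT} V. Feldman, A. McMillan and K. Talwar. Hiding among the clones. \emph{FOCS}, 2021.
\bibitem{Hu} Y. Hu, J. D\"ungler, B. Sch\"olkopf and A. Sanyal. LoRA and privacy: when random projections help (and when they don't). arXiv:2601.21719.
\bibitem{KN} D. Kane and J. Nelson. Sparser Johnson--Lindenstrauss transforms. \emph{J. ACM}, 2014.
\bibitem{Lev25} O. Lev, V. Srinivasan, M. Shenfeld, K. Ligett, A. Sekhari and A. Wilson. The Gaussian mixing mechanism: R\'enyi differential privacy via Gaussian sketches. arXiv:2505.24603.
\bibitem{Lev26} O. Lev, M. Shenfeld, V. Srinivasan, K. Ligett and A. Wilson. The fast mixing mechanism for differential privacy. arXiv:2605.30600.
\bibitem{LCB} Q. Li, Z. Chen and A. Banerjee. Sketched Gaussian mechanism for private federated learning. \emph{NeurIPS}, 2025. arXiv:2509.08195.
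\bibitem{Sheffet} O. Sheffet. Old techniques in differentially private linear regression. \emph{ALT}, 2019.
\bibitem{SU} T. Steinke and J. Ullman. Between pure and approximate differential privacy. \emph{J. Privacy and Confidentiality}, 2016.
\bibitem{ZDW} Y. Zhu, J. Dong and Y.-X. Wang. Optimal accounting of differential privacy via characteristic function. \emph{AISTATS}, 2022.
\end{thebibliography}

\appendix

\section{Sketching Guarantees}

Write $\|X\|_{L^k}=(\E|X|^k)^{1/k}$. Besides Gaussian concentration for Lipschitz functions, we use the following standard facts~\cite[Chapters 2 and 15]{BLM}. Let $X_1,\dots,X_N$ be independent and $k\ge2$.
\begin{itemize}
\item[(F1)] Let the $X_i$ be centered. If $\|X_i\|_{L^l}\le al$ for all $l\ge1$, then $\|\sum X_i\|_{L^k}\le Ca(\sqrt{kN}+k)$. If $\|X_i\|_{L^2}\le a$ and $|X_i|\le a'$, then $\|\sum X_i\|_{L^k}\le C(a\sqrt{kN}+a'k)$.
\item[(F2)] If $X_i\ge0$ and $k$ is an integer, then $\|\sum X_i\|_{L^k}\le2\sum\E X_i+Ck\|\max X_i\|_{L^k}$.
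\item[(F3)] If $X\ge0$ and $\lambda\ge0$, then $\E e^{\lambda(\E X-X)}\le e^{\lambda^2\E X^2/2}$.
\end{itemize}

\begin{lemma}\label{lem:dist}
For $\kappa\le1$, the $\kappa$-dilated sketch has distortion at most $C\nu$, where $\nu=\kappa+b^{-1/2}$.
\end{lemma}
\begin{proof}
Here $X=\|Ru\|^2=\rho^2\chi_b^2/b$ has mean $1$ and variance $e^{4\kappa^2}(1+2/b)-1\le C\nu^2$. Also
\[
(1-X)_+\le(1-\rho^2)_++(1-\chi_b^2/b)_+\le2\kappa|W|+2\kappa^2+(1-\chi_b^2/b)_+.
\]
By (F3), this gives $\|(1-X)_+\|_{L^j}\le C\nu\sqrt j$. Since $e^y\le1+y+y^2/2+\sum_{j\ge3}y_+^j/j!$,
\[
\E e^{\lambda(1-X)}\le1+\sum_{j\ge2}\frac{(C\lambda\nu\sqrt j)^j}{j!}\le e^{C'\lambda^2\nu^2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:examples}
(a) The $s$-sparse sketch is $(s,C)$-spread.

(b) Let $A=\sqrt{d/b}\,SHD$, where $D$ is a diagonal matrix of independent uniform signs, $H$ is orthogonal with entries $\pm d^{-1/2}$, and $S$ selects $b$ independent uniform coordinates. Then $A$ is $(\lceil b/k_0\rceil,C)$-spread.
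\end{lemma}
\begin{proof}
(a) Let $t=\max\{1,\log(b/s)\}$ and $\nu^2=1/(st)$. Note that $st\ge\max\{1,\log b\}$, and that $(s/b)t^a\le a!$ for integers $a\ge1$. A set $J$ of rows lies in the support of a given column with probability at most $(s/b)^{|J|}$. Hence
\[
\E\prod_{j,i}A_{ji}^{2a_{ji}}\le\prod_{a_{ji}\ge1}\frac sb\,s^{-a_{ji}}\le\prod_{j,i}\nu^{2a_{ji}}a_{ji}!\le\E\prod_{j,i}(\nu g_{ji})^{2a_{ji}}
\]
for independent standard normal $g_{ji}$. Monomials with an odd exponent have mean zero for both matrices.

Let $u$ be a unit vector, and let $k\in[k_0,k_0+r]$ be a multiple of the even integer $r$. Then $\|Au\|_r^k$ is a polynomial in $A$ in which monomials with all exponents even have nonnegative coefficients. With $g\sim\cN(0,I_b)$ we obtain
\[
\big\|\|Au\|_r\big\|_{L^k}\le\nu\big\|\|g\|_r\big\|_{L^k}\le C\nu(\sqrt r\,b^{1/r}+\sqrt k)\le Cs^{1/r-1/2}.
\]
The last step uses $\log b\le rb^{1/r}$, $r\le8t$ and $(b/s)^{1/r}\le\sqrt e$.

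For the Euclidean norm, the moment comparison gives $\E e^{\ip y{A_i}}\le e^{\nu^2\|y\|^2/2}$ for each column $A_i$. With $V_i=\sum_{l\le i}u_lA_l$, we have $\|V_i\|^2=\sum_{l\le i}u_l^2+2\sum_{l\le i}u_l\ip{V_{l-1}}{A_l}$. Fix $z\ge2$ and stop the martingale on the right when $\|V_i\|$ first exceeds $z$. The stopped martingale is sub-Gaussian with variance proxy $4\nu^2z^2$, so
\[
\P(\|Au\|>z)\le e^{-(z^2-1)^2/(8\nu^2z^2)}\le e^{-z^2/(16\nu^2)}.
\]
Thus $\big\|\|Au\|\big\|_{L^{k_0}}\le2+C\nu\sqrt{k_0}\le C$.

(b) Let $k=\lceil k_0\rceil$. Given $S$, each $\sqrt b(Au)_j$ is a Rademacher sum of variance $1$. Therefore $\big\|\|Au\|_\infty\big\|_{L^{2k}}\le C\sqrt{k/b}$. Given $D$, the variables $(Au)_j^2$ are independent and their means sum to $1$. By (F2), $\big\|\|Au\|^2\big\|_{L^k}\le2+Ck^2/b\le C$. Finally, $\|y\|_{(s)}\le\max\{\|y\|,\sqrt s\|y\|_\infty\}$.
\end{proof}

\section{Privacy Analysis}\label{app:upper}

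All sketches in this appendix have integrable entries. Hence $F(w)=\E f(Rw+Z)$ is continuously differentiable, and
\begin{equation}\label{eq:der}
\partial_hF(w)=\E[f(Y)\ip{Rh}Z].
\end{equation}
We repeatedly use H\"older's inequality in the following form. If $0\le f\le1$, $\E f\le p\le1$, and $\|S\|_{L^k}\le a\sqrt k$ for $k=2+\log(1/p)$, then
\begin{equation}\label{eq:holder}
|\E fS|\le a\sqrt k\,p^{1-1/k}\le4a\Upsilon(p).
\end{equation}
When $p\ge e^{-9\Lambda}$, this involves only moments of order $2\le k\le10\Lambda$.

\subsection{Proof of Lemma~\ref{lem:cal}}

Let $\mu=c\mu_*$, so that $\mu\le c/\sqrt{L_\epsilon}\le1$. Put
\[
\lambda=4L_\epsilon/\epsilon,\qquad\nu=(\lambda+1)q\mu\le5c\sqrt{L_\epsilon/T},\qquad x_1=\mu+\sqrt{2\log(4T/\delta)}.
\]
Then $\mu x_1\le Cc\sqrt{1+(\log T)/L_\epsilon}$. If $\log T\le L_\epsilon$, then $e^{\mu x_1}\le2$ for small $c$. Otherwise $\nu e^{\mu x_1}\le5c\sqrt{(\log T)/T}\,e^{Cc\sqrt{\log T}}\le1$ for small $c$. In both cases $\nu e^{\mu x_1}\le2\nu+1$.

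Let $X=\log(dP_\mu/dQ_\mu)$, and let $E$ be the part $x>x_1$ of the first copy. Then $P_\mu(E)\le\Phi(\mu-x_1)\le\delta/(4T)$, and
\[
\E_{P_\mu}[e^{\lambda X}1_{E^c}]\le1+\int_{\mu/2}^{x_1}(\ell^{\lambda+1}-\ell+\ell^{-\lambda}-1)\phi=1+\int_{\mu/2}^{x_1}(1-\ell^{-\lambda})(\ell^{\lambda+1}-1)\phi.
\]
On this interval, $y=(\lambda+1)\log\ell(x)$ satisfies $0\le y\le\nu xe^{\mu x}\le(2\nu+1)x$. The last integrand is at most $y^2e^y\phi\le\nu^2x^2e^{(2\nu+3)x}\phi$. So the expectation is at most $1+C\nu^2e^{C\nu^2}\le e^{2C\nu^2}$, with $C$ independent of $c$. By Markov's inequality, for small $c$,
\[
H_{e^\epsilon}(P_\mu^{\otimes T}\|Q_\mu^{\otimes T})\le P_\mu^{\otimes T}\Big(\sum_tX_t>\epsilon\Big)\le\frac\delta4+e^{-4L_\epsilon+50Cc^2L_\epsilon}\le\frac\delta4+\delta^3\le\frac\delta2.
\]
This proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:red}}

\textbf{One batch.} Let $M_w$ be the law of $Rw+Z$. Fix an event $E$ and put $F(w)=M_w(E)$. Let $z=3\sqrt\Lambda$, so that $\Phi(-z)\ge e^{-9\Lambda}$, and let $\psi(w)$ be $\Phi^{-1}(F(w))$ clipped to $[-z,z]$. The usual Gaussian tail estimates give $\Upsilon(p)\le C\phi(\Phi^{-1}(p))$ for $p\le1/2$. Applying the slope bound to $E$ and to its complement shows that $\psi$ is $Cc_0\mu\sqrt v$-Lipschitz on the ball $\|w\|\le m/\sqrt v$. For small $c_0$, therefore, $|\psi(w)-\psi(w')|\le\mu$ whenever $\|w-w'\|\le2/\sqrt v$.

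Put $\delta_0=\Phi(\mu-z)\le e^{-2\Lambda}\le\delta/(8qT)$. If $F(w)<\Phi(-z)$, then $F(w')\le\delta_0$. Otherwise $\min\{F(w'),\Phi(z)\}\le\Phi(\Phi^{-1}(F(w))+\mu)$. In both cases $F(w')\le\Phi(\Phi^{-1}(F(w))+\mu)+\delta_0$. Hence, for all $\lambda\ge0$,
\begin{equation}\label{eq:step}
H_\lambda(M_{w'}\|M_w)\le H_\lambda\big(\cN(\mu,1)\|\cN(0,1)\big)+\delta_0.
\end{equation}

\textbf{Subsampling.} If a mechanism on $m$ records is $(\log\lambda,\delta')$-DP under replacement, then running it on a uniform $m$-subset is $(\log(1+q(\lambda-1)),q\delta')$-DP~\cite{BBG}. Fix the earlier outputs and any internal randomness of \texttt{OPT}, and hence $\theta_t$. Let $P,Q$ be the laws of $Y_t$ on neighboring datasets. By \eqref{eq:pair} and \eqref{eq:step},
\begin{equation}\label{eq:dom}
H_\lambda(P\|Q)\le H_\lambda(P_\mu\|Q_\mu)+q\delta_0
\end{equation}
for $\lambda\ge1$, and likewise with $P,Q$ exchanged. The identity $H_\lambda(P\|Q)=1-\lambda+\lambda H_{1/\lambda}(Q\|P)$ extends \eqref{eq:dom} to all $\lambda\ge0$.

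\textbf{Composition.} For two-stage laws with first-stage densities $P_1,Q_1$ and kernels $P_2^y,Q_2^y$,
\[
H_\lambda(P_1P_2\|Q_1Q_2)=\E_{y\sim P_1}H_{\lambda Q_1(y)/P_1(y)}(P_2^y\|Q_2^y).
\]
By \eqref{eq:dom}, the last step can be replaced by an independent copy of $(P_\mu,Q_\mu)$ at additive cost $q\delta_0$. Move this copy to the front and repeat. After $T$ replacements, $H_{e^\epsilon}$ between the transcripts is bounded by $\delta/2+qT\delta_0\le\delta$.\qed

\subsection{Proof of Theorem~\ref{thm:rows}}

Fix $w,h$, and put $a=K\|w\|/\sqrt b$ and $g=K\|h\|/\sqrt b$. By \eqref{eq:der} and independence of the rows, $\partial_hF=\E[f(Y)\sum_jS_j]$, where the $S_j=\E[\ip{R^{(j)}}hZ_j\mid Y_j]$ are independent and centered. We claim that
\begin{equation}\label{eq:row}
\|S_j\|_{L^l}\le Cg\min\{a,1\}\,l\qquad(l\ge1).
\end{equation}
The variables $U=\ip{R^{(j)}}w$ and $V=\ip{R^{(j)}}h$ are centered and sub-Gaussian with variance proxies $a^2$ and $g^2$. For $a>1$, the claim follows from $\|VZ_j\|_{L^l}\le Cgl$. It is trivial if $ag=0$.

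Let $0<a\le1$. Given $Y_j=y$, the row has posterior density $e^{yU-U^2/2}/\E e^{yU-U^2/2}$ relative to its prior. By Jensen's inequality the denominator is at least $e^{-a^2/2}$. Write $\E_y$ for the posterior mean and $\mathsf K$ for the relative entropy of the posterior from the prior. The density is bounded, so $\mathsf K$ is finite, and $\mathsf K\le y\E_yU+a^2/2$.

The entropy inequality $\E_y\varphi\le\mathsf K+\log\E e^\varphi$, applied to multiples of $U$ and $V$, gives $|\E_yU|\le a\sqrt{2\mathsf K}$ and $|\E_yV|\le g\sqrt{2\mathsf K}$. Applied to $U^2/(4a^2)$ and $V^2/(4g^2)$, it gives $\E_y|UV|\le Cag(1+\mathsf K)$. Thus $2\mathsf K\le2a|y|\sqrt{2\mathsf K}+a^2$, which implies $\sqrt{2\mathsf K}\le a(2|y|+1)$. Consequently
\[
|S_j|=|y\E_yV-\E_y[UV]|\le Cag(1+y^2).
\]
Since $Y_j$ is sub-Gaussian with variance proxy at most $2$, this proves \eqref{eq:row}.

By (F1) and \eqref{eq:holder}, the slope is at most $C_K'\omega\min\{m/\sqrt{vb},1\}$. The noise condition reads $v\ge C_K\min\{\omega m/(\mu\sqrt b),\omega^2/\mu^2\}$. For large $C_K$ it makes the slope at most $c_0\mu\sqrt v$, and Lemma~\ref{lem:red} applies.\qed

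\subsection{Proof of Theorem~\ref{thm:main}}

Let $a=\|w\|$ and $2\le k\le10\Lambda$. We compute $\partial_hF$ in two ways.

Given $\rho$, we have $Y\sim\cN(0,(1+\rho^2a^2/b)I_b)$. Differentiating this density gives $\partial_hF=\E[f(Y)S_1]$, where
\[
S_1=\frac{\rho^2\ip wh}{b+\rho^2a^2}\,(X-b),\qquad X=\frac{\|Y\|^2}{1+\rho^2a^2/b}.
\]
Here $X\sim\chi_b^2$ is independent of $\rho$, and $\|X-b\|_{L^k}\le C\sqrt{kb}$ by (F1) and $b\ge\Lambda$. The coefficient of $X-b$ is at most $\|h\|\min\{\rho^2a/b,\rho/\sqrt b\}$ in absolute value, and $\|\rho^2\|_{L^k}=e^{2\kappa^2(k-1)}\le e^{20}$. Therefore
\[
\|S_1\|_{L^k}\le C\|h\|\sqrt k\,\min\{a/\sqrt b,1\}.
\]

Next suppose $a,\kappa>0$. With an independent $g\sim\cN(0,I_b/b)$, we can write
\[
F(w)=\E f\big(e^{\kappa(W+\kappa^{-1}\log a)-\kappa^2}g+Z\big).
\]
Thus $w$ enters only through a shift of the mean of $W$. Differentiating the density of the shifted variable gives $\partial_hF=\E[f(Y)S_2]$, where
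\[
S_2=\frac{\ip wh}{\kappa a^2}\,W,\qquad\|S_2\|_{L^k}\le\frac{\|h\|\sqrt k}{\kappa a}.
\]

Apply \eqref{eq:holder} to both representations, and use $\min\{a/\sqrt b,1/(\kappa a)\}\le(\kappa\sqrt b)^{-1/2}$ and $a\le m/\sqrt v$. The slope is at most
\[
C\min\left\{\frac m{\sqrt{vb}},\ \frac1{\sqrt{1+\kappa\sqrt b}}\right\}.
\]
When $a=0$ or $\kappa=0$, the first representation alone gives this bound. The noise condition makes it at most $c_0\mu\sqrt v$, and Lemma~\ref{lem:red} applies.\qed

\subsection{Proof of Theorem~\ref{thm:spread}}

For $f:\R^b\to[0,1]$, let $\bar f(y)=\E f(\Pi y)$ and $\bar F(x)=\E f(\Pi x+Z)=\E\bar f(x+Z)$. For all $x,g\in\R^b$,
\begin{equation}\label{eq:crude}
|\partial_g\bar F(x)|\le4\|g\|\,\Upsilon(\bar F(x)),\qquad|\partial_g\bar F(x)|\le\|g\|\|x\|.
\end{equation}
The first bound is \eqref{eq:holder} with $S=\ip gZ$. The second holds because $\bar F$ is even in each coordinate and $|\partial_j^2\bar F|\le\E|Z_j^2-1|\le1$. The next lemma gains a factor $b^{-1/2}$ on small coordinates.

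\begin{lemma}\label{lem:hide}
For each $\alpha\ge1$ there are $c_\alpha,C_\alpha>0$ with the following property. Let $B\ge1$ and $B^2\le c_\alpha\log b$. Suppose $|x_i|\le B$ for at least $b/2$ indices $i$, one of which is $j$. Then
\[
|\partial_j\bar F(x)|\le C_\alpha\frac{|x_j|e^{5B^2}}{\sqrt b}\big(\Upsilon(\bar F(x))+b^{-\alpha}\big).
\]
\end{lemma}
\begin{proof}
Constants here may depend on $\alpha$. Since $\bar f$ is even in each coordinate, $\bar F(x)=\E\bar f(Y)$ for independent $Y_i$ with densities $\ell_{x_i}\phi$, where
\[
\ell_t(y)=e^{-t^2/2}\cosh(ty)\ge e^{-t^2/2}.
\]
So for each $i\ne j$ with $|x_i|\le B$, we may generate $Y_i$ as follows. With probability $e^{-B^2/2}$, call $i$ \emph{blank} and draw $Y_i$ from $\cN(0,1)$. Otherwise draw it from the residual law.

Let $I$ consist of $j$ and the blank indices, and let $N=|I|$. Condition on $I$ and $(Y_i)_{i\notin I}$, whose joint law does not involve $x_j$. Then $\bar f$ is a symmetric function of $(Y_i)_{i\in I}$. Let $\E_0$ denote expectation when these $N$ variables are independent standard normal. By symmetry, the conditional mean of $\bar f$ and its derivative in $t=x_j$ are
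\[
p=\E_0\Big[\bar f\,\frac1N\sum_{i\in I}\ell_t(Y_i)\Big],\qquad\dot p=\E_0\Big[\bar f\,\frac1N\sum_{i\in I}\dot\ell_t(Y_i)\Big].
\]
We have $\bar F(x)=\E p$ and $\partial_j\bar F(x)=\E\dot p$. Moreover $p_0:=\E_0\bar f\le e^{B^2/2}p$, and so $\Upsilon(p_0)\le e^{B^2/2}\Upsilon(p)$.

The function $\dot\ell_t(y)=e^{-t^2/2}(y\sinh ty-t\cosh ty)$ is centered under $\E_0$, and
\[
|\dot\ell_t(y)|\le|t|(1+y^2)e^{B|y|}\le2|t|e^{2B|y|}.
\]
Its $L^2$ norm is therefore at most $a:=3|t|e^{4B^2}$, and in particular $|\dot p|\le a$.

Let $y_1=2\sqrt{(\alpha+1)\log b}$ and write $\dot\ell_t=\xi+\xi'$, where $\xi$ is $\dot\ell_t1_{|y|\le y_1}$ minus its mean. By Cauchy--Schwarz, $\E_0|\xi'|\le3ab^{-\alpha-1}$. Also $\|\xi\|_{L^2}\le a$, and $|\xi|\le ab^{1/8}$ if $c_\alpha$ is small.

Put $N_0=be^{-B^2/2}/4\ge\sqrt b/4$. A Chernoff bound gives $\P(N<N_0)\le e^{-N_0/4}\le Cb^{-\alpha-1}$. If $N\ge N_0$ and $2\le k\le2+(\alpha+1)\log b$, then (F1) gives
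\[
\Big\|\frac1N\sum_{i\in I}\xi(Y_i)\Big\|_{L^k}\le Ca\Big(\sqrt{\frac kN}+\frac{kb^{1/8}}N\Big)\le Ca\sqrt{\frac k{N_0}}.
\]
Now apply \eqref{eq:holder} with $\max\{p_0,b^{-\alpha-1}\}$ as the bound on $\E_0\bar f$. On $\{N\ge N_0\}$ we get
\[
|\dot p|\le\frac{Ca}{\sqrt{N_0}}\big(e^{B^2/2}\Upsilon(p)+b^{-\alpha}\big)+3ab^{-\alpha-1}.
\]
Take expectations, using $|\dot p|\le a$ on $\{N<N_0\}$ and the concavity of $\Upsilon$.
\end{proof}

We now prove the theorem. Constants may depend on $K$ and $\beta$. We let the test $f$, and hence $\bar F$, depend on $A$. The proof of Lemma~\ref{lem:red} then applies unchanged to the output $(A,Y)$. With $x=Aw$ and $g=Ah$, we have $F(w)=\E\bar F(x)$ and $\partial_hF(w)=\E\,\partial_g\bar F(x)$.

Put $\alpha=9\beta$. In bounding the slope we may assume $\Upsilon(F(w))\ge F(w)\ge b^{-\alpha}$. Let $K_1=Ke^{2\alpha+1}$, and let $\mathcal G$ be the event that $\|x\|_{(s)}\le K_1\|w\|$ and $\|g\|_{(s)}\le K_1\|h\|$. Markov's inequality gives $\P(\mathcal G^c)\le2b^{-2\alpha-1}$. By \eqref{eq:crude} and Cauchy--Schwarz,
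\begin{equation}\label{eq:bad}
\E\big[|\partial_g\bar F(x)|1_{\mathcal G^c}\big]\le C\|h\|\min\{1,\|w\|\}\,b^{-\alpha-1/2}.
\end{equation}

\textbf{Case 1: the second term in \eqref{eq:sparse} is the smaller.} On $\mathcal G$, use the first bound in \eqref{eq:crude} and Jensen's inequality. Together with \eqref{eq:bad}, this gives slope at most $C$. That is at most $c_0\mu\sqrt v$ for large $C_*$, because $v\ge C_*/\mu^2$.

\textbf{Case 2: the first term is the smaller.} Put $\zeta=m\mu\sqrt b/s$ and $\vartheta=m^2/(sv)$. Then $\|w\|^2\le s\vartheta$ and $\vartheta\le\log(1+\zeta)/C_*$. The case assumption says $\zeta^2\le(b/s)\log(1+\zeta)$, so $\zeta\le b$. We claim that the slope is at most
\begin{equation}\label{eq:slope}
\Gamma=C_1e^{C_1\vartheta}\sqrt{s\vartheta/b},
\end{equation}
with $C_1$ independent of $C_*$.

If $b$ is at most a constant $b_0$, this follows from $|\partial_hF|\le K^2\|w\|\|h\|$ and $\Upsilon(F)\ge b_0^{-\alpha}$. Otherwise put $B^2=eK_1^2\max\{1,\vartheta\}$, which is at most $c_\alpha\log b$ when $b_0$ and $C_*$ are large. Let $J=\{j:|x_j|>B\}$. On $\mathcal G$ we have $\|x\|_r\le s^{1/r}K_1\sqrt\vartheta$, so $|J|\le se^{-r/2}\le b/2$. By H\"older's inequality and $r/2-1\ge1+\log(b/s)$,
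\[
\sum_{j\in J}g_j^2\le\frac{\|g\|_r^2\|x\|_r^{r-2}}{B^{r-2}}\le K_1^2\|h\|^2\Big(\frac{\min\{\vartheta,1\}}e\Big)^{r/2-1}\le K_1^2\|h\|^2\,\frac{s\vartheta}b.
\]
Apply the first bound in \eqref{eq:crude} to the part of $g$ supported on $J$. Apply Lemma~\ref{lem:hide} to every other coordinate, and use $\sum_j|g_jx_j|\le K_1^2\|h\|\sqrt{s\vartheta}$. On $\mathcal G$ this yields
\[
|\partial_g\bar F(x)|\le C\|h\|e^{5B^2}\sqrt{s\vartheta/b}\,\big(\Upsilon(\bar F(x))+b^{-\alpha}\big).
\]
Jensen's inequality and \eqref{eq:bad} now prove \eqref{eq:slope}.

Finally take $C_*\ge2C_1$, and use $te^t\le e^{2t}-1$ at $t=C_*\vartheta/2$. This gives
\[
\frac\Gamma{\mu\sqrt v}=\frac{C_1\vartheta e^{C_1\vartheta}}\zeta\le\frac{2C_1}{C_*},
\]
which is at most $c_0$ for large $C_*$. Lemma~\ref{lem:red} applies in both cases.\qed

\section{Lower Bounds}

We use linear losses, so each record has a fixed gradient of our choice and the steps are independent. Outputs are divided by $\sqrt m\,\sigma_g$, as before. Put $k=\lceil L/(4\epsilon)\rceil$. Under Assumption~\ref{as}, $k\le n$ and $L_\epsilon/5\le k\epsilon\le L_\epsilon$.

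The datasets $D,D'$ below differ in $k$ records. Let $j_t$ count these records in batch $t$, and let $J=\sum_tj_t$. Each $j_t$ is hypergeometric with mean $kq$ and variance at most $kq$. Its $l$th factorial moment is at most $(kq)^l$, so $\E j_t^4\le C(1+kq)^4$. Since $\E J=kqT\ge L/4>2.8$, Cantelli's inequality gives
\begin{equation}\label{eq:J}
\P(J\ge kqT/4)\ge1-\frac1{1+9kqT/16}\ge0.6.
\end{equation}

\begin{lemma}\label{lem:test}
Let $\Psi$ be a statistic of an $(\epsilon,\delta)$-DP output. Suppose that, for some $\Delta,V,C_0>0$,
\[
\text{(i)}\ \ \P_D\big(\Psi\ge2\sqrt{TVL_\epsilon}\big)\le e^{-2L_\epsilon},\qquad\text{(ii)}\ \ \P_{D'}\big(\Psi\ge\Delta kqT-C_0\sqrt{TV}\big)\ge1/4.
\]
Then $\Delta\le5(C_0+2)\mu_*\sqrt V$. Condition (i) holds if $\E_De^{\lambda\Psi}\le e^{\lambda^2TV/2}$ for all $\lambda\ge0$.
\end{lemma}
\begin{proof}
We have $kqT\ge\sqrt{TL_\epsilon}/(5\mu_*)$. If the conclusion fails, the threshold in (ii) is at least the one in (i). Applying DP $k$ times gives
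\[
\frac14\le e^{k\epsilon-2L_\epsilon}+ke^{(k-1)\epsilon}\delta\le\delta+\delta^{3/4}+\frac L4\delta^{1/4}<0.17,
\]
a contradiction. Here we used $(k-1)\epsilon\le L/4$, $\epsilon\ge\sqrt\delta$ and $\delta\le10^{-5}$. The last assertion is the Chernoff bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix a unit $u$ and a number $M\le m$ such that either $M=m$ or $M\ge40(1+kq)$. In $D$, every gradient is $(M/m)\tau u$. In $D'$, $k$ of them are changed to $(M/m-1)\tau u$. Put $a=M/\sqrt v$ and $a_t=(M-j_t)/\sqrt v$. Then $Y_t=aR_tu+Z_t$ under $D$, and $Y_t=a_tR_tu+Z_t$ under $D'$. Let
\[
\Psi=\sum_t\big(b+a^2-\|Y_t\|^2\big),\qquad V=2b+4a^2+\kappa^2a^4.
\]

\textbf{Condition (i).} For $\lambda\ge0$, put $\lambda'=\lambda/(1+2\lambda)\in[\lambda-2\lambda^2,\lambda]$. Integrating over $Z_t$ and then using the distortion bound,
\[
\E_De^{-\lambda\|Y_t\|^2}=(1+2\lambda)^{-b/2}\,\E e^{-\lambda'a^2\|Ru\|^2}\le e^{-\lambda(b+a^2)+\lambda^2V/2}.
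\]

\textbf{Condition (ii).} Under $D'$, given the batches, $\Psi$ has mean $v^{-1}\sum_tj_t(2M-j_t)$. The distortion bound implies $\mathrm{Var}\|Ru\|^2\le\kappa^2$, so the conditional variance is at most $\sum_t(2b+4a_t^2+\kappa^2a_t^4)$. For either type of $M$ we have $\E a_t^4\le Ca^4$. The expected conditional variance is thus at most $CTV$. With probability at least $0.9$, therefore, $\Psi$ is within $C_0\sqrt{TV}$ of its conditional mean, for an absolute $C_0$.

If $M=m$, then $\sum_tj_t^2\le MJ$ always. Otherwise, with probability at least $0.9$,
\[
\sum_tj_t^2\le10Tkq(1+kq)\le MkqT/4.
\]
In either case, by \eqref{eq:J}, the conditional mean is at least $MkqT/(4v)$ with probability at least $0.5$. So (ii) holds with $\Delta=M/(4v)$.

\textbf{Choice of $M$.} Lemma~\ref{lem:test} gives, for an absolute constant $C_2$,
\begin{equation}\label{eq:M}
M^2\le C_2\mu_*^2\big(bv^2+M^2v+\kappa^2M^4\big).
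\end{equation}
Take $M=\min\{m,1/(\sqrt{2C_2}\,\kappa\mu_*)\}$, with $M=m$ if $\kappa=0$. To see that this is allowed, note that $\mu_*\le1$ and $\epsilon\le T$, so
\[
1+kq\le1+\sqrt{L_\epsilon/T}/\mu_*\le2\sqrt L/\mu_*.
\]
Since $\kappa\le c/\sqrt L$ with $c$ small, $M<m$ implies $M\ge40(1+kq)$.

For this $M$, the last term on the right of \eqref{eq:M} contributes at most $M^2/2$. One of the other two terms contributes at least $M^2/4$, and hence
\[
v\ge c\min\left\{\frac M{\mu_*\sqrt b},\frac1{\mu_*^2}\right\}\ge c'\min\left\{\frac m{\mu_*\sqrt b},\frac1{\mu_*^2(1+\kappa\sqrt b)}\right\}.
\]
Substituting $\sigma_g^2=v\tau^2/m$ finishes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:sparselower}}

In $D$, every gradient is $\tau e_1$. In $D'$, $k$ of them are zero. Put $x_0=m/\sqrt{sv}$, $\vartheta=x_0^2$ and $f(y)=(|y|-x_0/2)_+$. Let
\[
\Sigma=\sum_{t,i}f(Y_{t,i}),\qquad\Psi=\E_D\Sigma-\Sigma,\qquad V=s+be^{-\vartheta/8}.
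\]
In this proof $Z$ is a scalar standard normal. Given the batches, step $t$ contributes to $\Sigma$, in distribution, $s$ copies of $f(x^{(t)}+Z)$ and $b-s$ copies of $f(Z)$, all independent. Here $x^{(t)}=x_0$ under $D$, and $x^{(t)}=x_0(1-j_t/m)$ under $D'$.

The function $f$ is $1$-Lipschitz and $\E f(Z)^2\le e^{-\vartheta/8}$. Gaussian concentration for the first kind of term and (F3) for the second give (i). The conditional variance of $\Psi$ under $D'$ is likewise at most $TV$.

The function $G(x)=\E f(x+Z)$ is nondecreasing for $x\ge0$. For $x\ge x_0/2$,
\[
G'(x)=\P(|Z-x_0/2|<x)\ge\P(0<Z<x_0)\ge\min\{x_0,1\}/3.
\]
Under $D'$ we have $0\le x^{(t)}\le x_0(1-j_t/(2m))$, and the last quantity is at least $x_0/2$. Hence $G(x_0)-G(x^{(t)})\ge j_tx_0\min\{x_0,1\}/(6m)$. By \eqref{eq:J} and Chebyshev's inequality, (ii) holds with $C_0=4$ and $\Delta=sx_0\min\{x_0,1\}/(24m)$. Lemma~\ref{lem:test} gives
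\[
s^2\vartheta\min\{\vartheta,1\}\le Cm^2\mu_*^2\big(s+be^{-\vartheta/8}\big).
\]
Put $\zeta=m\mu_*\sqrt b/s$. There are three cases.
\begin{itemize}
\item If $\vartheta\le1$, then $\vartheta\le\min\{1,C\zeta\}\le C'\log(1+\zeta)$.
\item If $\vartheta>1$ and $s\le be^{-\vartheta/8}$, then $e^{\vartheta/8}\le C\zeta^2$. So $\zeta\ge c$, and again $\vartheta\le C'\log(1+\zeta)$.
\item If $\vartheta>1$ and $s>be^{-\vartheta/8}$, then $1/v=s\vartheta/m^2\le C\mu_*^2$.
\end{itemize}
Since $\sigma_g^2=v\tau^2/m=m\tau^2/(s\vartheta)$, the theorem follows in each case.\qed

\section{Analysis of Fed-SGM: Proof of Theorem~\ref{thm:fl}}

(a) The slope estimates in Appendix~\ref{app:upper} do not use admissibility. With $\mu/m$ in the noise condition, they give slope at most $c_0\mu\sqrt v/m$. The ball of possible inputs has diameter $2m/\sqrt v$, so \eqref{eq:step} now holds for \emph{every} pair $w,w'$ in it.

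Given the server's earlier observations, the input of step $t$ is a random point of this ball, independent of $(R_t,Z_t)$. By joint convexity of $H_\lambda$, the conditional output laws on any two datasets satisfy \eqref{eq:dom} with $q=1$. The composition step of Lemma~\ref{lem:red} completes the proof.

(b) Using linear losses, let every clipped update in $D$ be zero, and let $k$ clients in $D'$ have clipped update $\tau u$. With normalized outputs, $\Psi=\sum_t\ip{R_tu}{Y_t}$ is a known multiple of $\ip u{\theta_0-\theta_T}$. Under $D$ it equals $X=\sum_t\ip{R_tu}{Z_t}$. Under $D'$ it equals $X+v^{-1/2}\sum_tj_t\|R_tu\|^2$.

Given matrices that satisfy the norm bounds, $X$ is centered normal with variance at most $TK^2$. Condition (i) of Lemma~\ref{lem:test} holds with $V=2K^2$, since $e^{-4L_\epsilon}+e^{-3L_\epsilon}\le e^{-2L_\epsilon}$. By \eqref{eq:J} and Chebyshev's inequality, (ii) holds with $C_0=4$ and $\Delta=1/(4K^2\sqrt v)$. Hence $v\ge c/(K^6\mu_*^2)$, as claimed.\qed

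\end{document}
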